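# Smoothed Functional Optimization at Nearly the Monte Carlo Rate for Costs That Decrease along an Unknown Smooth Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization, over a convex body in $\mathbb R^N$, of the long-run average cost $J$ of a uniformly ergodic Markov process with bounded costs. Only the costs along one simulation run are observed. The objective is Lipschitz, but need not be convex or differentiable.

Suppose that, near the initial sublevel set, $J-\min J$ decays exponentially along an *unknown* feasible vector field with $s$ bounded derivatives. We give a smoothed functional algorithm that finds an $\varepsilon$-optimal parameter from $\tilde O(\varepsilon^{-2-3/s})$ observations and has regret $\tilde O(n^{1/2+3/(4s+6)})$. For fixed $s$, both bounds are polynomial in $N$. They apply to costs that become convex after an unknown smooth change of variables, and to costs that are geodesically convex on a ball of a Hadamard manifold.

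We also prove that $\Omega(\varepsilon^{-2-1/(s+1)})$ observations are necessary once $N$ exceeds a multiple of $\log(1/\varepsilon)$. The excess over the Monte Carlo exponent 2 is therefore of exact order $1/s$. Without any assumption on a vector field, the algorithm attains a strengthened form of Goldstein stationarity. Our bounds count simulation effort, not arithmetic.

**Key Words and Phrases:** Smoothed functional algorithms, simulation optimization, Liapunov functions, hidden convexity, nonsmooth optimization

## 1. INTRODUCTION

Since Kiefer and Wolfowitz [1952], noisy objectives have been minimized by estimating their derivatives at perturbed parameters. The smoothed functional (SF) method of Katkovnik and Kulchitsky [1972] uses random perturbations and moves the derivative onto their density. Bhatnagar [2007] carried this idea to second order and obtained Newton-based algorithms for the average cost of a Markov process. His analysis associates an ordinary differential equation (ODE) with each algorithm and uses $J$ as its Liapunov function. It is asymptotic, and it needs $J\in C^2$ to relate the limit to $J$ itself. Kartikey and Bhatnagar [2026] give finite-time bounds for smooth objectives.

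Estimating $J$ at a single point to accuracy $\varepsilon$ already takes order $\varepsilon^{-2}$ observations. For convex costs, even nonsmooth ones, optimization is possible at the same rate [Agarwal et al. 2013; Bubeck et al. 2021]. Newton methods with Gaussian perturbations attain regret $\tilde O(N^{3/2}\sqrt n)$ [Lattimore and György 2023; Bakhtiari et al. 2026]. The latter work uses the SF gradient and Hessian estimates with an adaptive covariance. The dependence on $N$ is studied further by Rajaraman and Han [2026] and Obozov et al. [2026].

These results rely on straight lines, as does the work of Lee and Valiant [2016] on star-convex functions. Their perturbations can be stretched along a narrow straight valley. A curved valley of width $\varepsilon$, however, contains no segment much longer than $\sqrt\varepsilon$. Curved valleys arise whenever the cost is convex in quantities, such as arrival rates, that depend nonlinearly on the tuned parameters, such as prices. For nonsmooth problems with this *hidden convexity*, Fatkhullin et al. [2023] use $\tilde O(\varepsilon^{-3})$ stochastic subgradients. For geodesically convex losses, Wang et al. [2023] obtain regret $O(n^{3/4})$ from one value per round. We know of no earlier guarantee for either class that approaches the Monte Carlo rate from noisy values.

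In this article, the Liapunov property is the only structural assumption. We ask that $J$ be a Liapunov function of *some* smooth ODE $\dot\theta=V(\theta)$, in the sense that
$$V(\theta)\cdot\nabla J(\theta)\le-(J(\theta)-J^*),\qquad J^*=\min J. \tag{1}$$
This is the invexity inequality of Hanson [1981], imposed only toward a minimizer. The field $V$ is unknown, and smoothness is required of $V$ rather than $J$. Under the ergodicity and Lipschitz assumptions of Section 2, we prove the following.

1. Suppose (1) holds near the initial sublevel set, for a feasible field with $s$ bounded derivatives. Then $\tilde O(\varepsilon^{-2-3/s})$ observations yield an $\varepsilon$-optimal parameter, and the regret is $\tilde O(n^{1/2+3/(4s+6)})$ (Theorem A.7). For fixed $s$, the hidden factors are polynomial in $N$ and in the problem constants.

2. Under the same assumptions, $\Omega(N\varepsilon^{-2-1/(s+1)})$ observations are necessary when $N$ exceeds a multiple of $\log(1/\varepsilon)$ (Theorem A.8).

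3. Without (1), $\tilde O(\varepsilon^{-3-3/s})$ observations yield a point near which no such field decreases $J$ at rate $\varepsilon$ (Theorem A.6).

The algorithm learns a descent field instead of a Hessian. It keeps an ellipsoid of polynomial vector fields and perturbs the parameter by following these fields for random lengths of time. An integration by parts in those times estimates the mean derivative of $J$ along every field in the ellipsoid. The variance bound is independent of the shape of the ellipsoid and of the roughness of $J$.

Several ingredients have precedents. Lee and Valiant [2016] obtain cuts from smoothed derivatives. Davis et al. [2022] use cutting planes to find a constant descent direction from exact gradients. Vector fields serve as tests of stationarity in Ahunbay [2024]. Our estimator combines a finite-dimensional form of the integration by parts of Bismut [1981], the passage to a free nilpotent algebra of Rothschild and Stein [1976], the rank argument of Krener [1974], and the expansion of flows of Agrachev and Gamkrelidze [1978]. Lower bounds based on a hidden path go back to Aldous [1983].

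Section 2 gives the framework, Section 3 the algorithms, and Section 4 examples. Section 5 concludes. The theorems and their proofs are in the Appendix.

## 2. FRAMEWORK

Let $\{X_n\}$ be a Markov process whose transition kernel depends on a parameter $\theta$ in a compact convex set $C\subset\mathbb R^N$, $N\ge2$. Let $h$ be a cost function with values in $[0,1]$, and let $J(\theta)$ be its long-run average under $\theta$. We fix an integer $s\ge1$ and an initial parameter $\theta(0)\in C$.

*Assumption (A1).* For some $\tau\ge1$, every fixed $\theta\in C$, every initial state and every $n\ge1$,
$$|E[h(X_n)]-J(\theta)|\le2e^{-n/\tau}.$$

An *observation* at $\theta$ consists of running the process from its current state for $L=\lceil\tau\log(2/b)\rceil$ transitions under $\theta$ and recording the last cost $Y$. By (A1), the conditional mean of $Y$, given the past and $\theta$, is within $b$ of $J(\theta)$. The process is never restarted.

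*Assumption (A2).* The function $J$ is $G$-Lipschitz, with $G\ge1$. For some $o\in C$ and $B\ge1$, the set $C$ contains the ball of radius $1/B$ about $o$ and lies in the ball of radius $B$ about $o$.

For $x\in C$, let $D_x=\{\theta\in C:|\theta-x|\le1/B\}$. A field $V$ is *inward* at $\theta\in\partial C$ if $\nu\cdot V(\theta)\le0$ for every outer unit normal $\nu$ at $\theta$. It is *admissible at $x$* if it is $C^s$ near $D_x$, is inward on $D_x\cap\partial C$, and has derivatives of orders $0,\dots,s$ bounded by $B$ on $D_x$ in operator norm.

*Assumption (A3).* For each $x$ with $J(x)\le J(\theta(0))$, some field admissible at $x$ satisfies (1) almost everywhere on $D_x$.

The field in (A3) may depend on $x$. A decay rate other than 1 is handled by rescaling $V$. The algorithm knows $C,o,s,B,G,\tau$, and nothing else about $J$ or $V$.

We say that an admissible field is an *$\varepsilon$-descent field at $x$* if
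$$V(\theta)\cdot\nabla J(\theta)\le-\varepsilon+(J(x)-J(\theta))_+\quad\text{for a.e. }\theta\in D_x. \tag{2}$$
If no such field exists, $x$ is *$\varepsilon$-stationary of order $s$*. When $J(x)-J^*\ge\varepsilon$, inequality (1) implies (2). Under (A3), therefore,
$$x\text{ is }\varepsilon\text{-stationary and }J(x)\le J(\theta(0))\quad\Longrightarrow\quad J(x)-J^*<\varepsilon. \tag{3}$$

Throughout, $\varepsilon\in(0,1]$ and
$$M=NB\log(4G/\varepsilon).$$
The letter $c$ denotes a positive constant that depends only on $s$ and may change between occurrences.

## 3. THE ALGORITHMS

We first describe a procedure that either improves a given point $x$ or finds that it is stationary. It uses the fact that (2) is a family of linear constraints on $V$, however irregular $J$ may be.

### 3.1 Test Fields and Random Paths

Identify the polynomial vector fields of degree at most $s-1$ in $\theta-x$ with their coefficient vectors in $\mathbb R^K$, where $K=N\binom{N+s-1}{s-1}$. Write $\|W\|$ for the Euclidean norm of the coefficients. Then $|W(\theta)|\le\sqrt K\|W\|$ when $|\theta-x|\le1$. Put $R=2B\sqrt K$.

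The procedure keeps an ellipsoid $\mathcal E=\{v+Sz:|z|\le1\}$ of such fields. Its $m=2K$ *test fields* $W_1,\dots,W_m$ are
$$v\pm\frac{S_i}{2K},\qquad i=1,\dots,K,$$
where $S_i$ is the $i$th column of $S$. The center $v$ is the average of any pair, and $S_i$ is $K$ times the difference of the $i$th pair. Each member of $\mathcal E$ is thus a linear combination of test fields. The coefficients are affine in $z$, and their absolute values sum to at most $3K^{3/2}$.

Let $\mathfrak g$ be the free nilpotent Lie algebra of step $s$ on symbols $A_1,\dots,A_m$. It consists of the Lie polynomials in these symbols, with all terms of degree above $s$ set to zero. For a word $(j_1,\dots,j_q)$ and $t\in\mathbb R^q$, let $Z(t):\mathbb R^q\to\mathfrak g$ be the linear map with columns
$$Z_i(t)=e^{-t_q\operatorname{ad}A_{j_q}}\cdots e^{-t_{i+1}\operatorname{ad}A_{j_{i+1}}}A_{j_i}.$$
Lemma A.1 supplies a word, nominal times $t^\circ\in[1,\infty)^q$ and a spread $\beta\le1/2$ such that $Z(t)$ has a well-conditioned right inverse $Z^\dagger(t)$ whenever $\|t-t^\circ\|_\infty\le\beta$. These objects depend only on $m$ and $s$. Let $T=\sum_it_i^\circ$.

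Let $k^*$ be the least integer $k\ge2$ with $2^k\ge12GT\sqrt KR/\varepsilon$, and put $n_0=k^*q$. Set
$$r=\frac{(\varepsilon/G)^{1/s}}{16B^3},\qquad\lambda=M^{-c_1}(\varepsilon/G)^{1/s},\qquad b=M^{-c_2}\frac{\varepsilon^2}{G},\qquad\rho=\frac{\varepsilon}{16GB^2\sqrt K}.$$
Here first $c_1$ and then $c_2$ are chosen sufficiently large in terms of $s$. Let $\delta_0$ be the largest power of two not exceeding $\varepsilon\lambda/(50n_0)$.

A *random path* starts at $x$ and has generations $k=0,\dots,k^*$. Generation $k$ follows the fields $W_{j_1},\dots,W_{j_q}$ in turn, for times $\lambda_kt^{(k)}_1,\dots,\lambda_kt^{(k)}_q$, where
$$\lambda_k=2^{k-k^*}\lambda,\qquad t^{(k)}=t^\circ+\beta\eta^{(k)}.$$
All the $\eta_i^{(k)}$ are independent, with density $\cos^2(\pi\eta/2)$ on $[-1,1]$.

A *leg* is a pair $e=(k,l)$ with $1\le k\le k^*$ and $1\le l\le q$, so there are $n_0$ legs. Leg $e$ has field $W_e=W_{j_l}$ and duration $\Delta_e=\lambda_kt_l^{(k)}$. Let $u$ be independent and uniform on $[0,1]$, and let $\theta_e$ be the point reached after a fraction $u$ of leg $e$.

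### 3.2 The Estimator

For the two weights $\omega(u)=1$ and $\omega(u)=1-u$, define
$$\varphi_{e,\omega}(W)=E\big[\omega(u)\Delta_e\,W(\theta_e)\cdot\nabla J(\theta_e)\big],\qquad\mu_{e,\omega}=\frac\varepsilon2E[\omega(u)\Delta_e]. \tag{4}$$
In the analysis, $J$ in (4) is replaced by an arbitrarily close smooth approximation. The numbers $\mu_{e,\omega}$ are known.

To estimate the linear functional $\varphi_{e,\omega}$, we use the durations $t=t^{(k-1)}$ of the *preceding* generation. With $t'=t^{(k)}$, put
$$U=e^{-2ut'_l\operatorname{ad}A_{j_l}}\,e^{-2t'_{l-1}\operatorname{ad}A_{j_{l-1}}}\cdots e^{-2t'_1\operatorname{ad}A_{j_1}},\qquad a^j(t)=Z^\dagger(t)U^{-1}A_j\in\mathbb R^q.$$
Changing $t$ in the direction $a^j$ moves $\theta_e$ in the direction $W_j(\theta_e)$, up to an error of order $\lambda^s$ (Lemma A.2). If $Y$ is an observation at $\theta_e$, the SF estimate of $\varphi_{e,\omega}(W_j)$ is
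$$H_j=2\,\omega(u)\,t'_l\,Y\sum_{i=1}^q\left(\frac\pi\beta\tan\Big(\frac{\pi\eta_i^{(k-1)}}2\Big)a_i^j(t)-\frac{\partial a_i^j}{\partial t_i}(t)\right). \tag{5}$$
One observation serves all test fields. Its multiplier in (5) does not involve the ellipsoid.

### The F-SF Procedure

The inputs of the flow-based SF procedure are $x$, $\varepsilon$ and a failure probability $p\in(0,1/2]$.

*Step 0 (Initialize).* Let $\mathcal E$ be the ball $\|W\|\le R$.

*Step 1 (Feasibility).* Form the test fields.

- If some $\|W_j\|>R$, go to Step 4 with this field and $\psi(W)=\langle W_j,W\rangle$.
- If $\nu\cdot W_j(\theta)>0$ for some $j$, some $\theta\in\partial C$ within distance $r$ of $x$, and some outer normal $\nu$ at $\theta$, go to Step 4 with this field and $\psi(W)=\nu\cdot W(\theta)$.
- Otherwise set $\delta=1$.

*Step 2 (Search).* For each leg $e$ and each $d=\delta,2\delta,\dots,1$, draw $\lceil(d/\delta)M^c\log(2/p)\rceil$ independent copies of $\theta_e$. For each copy, estimate $J(x)-J(\theta_e)$ to accuracy $d/4$ by repeated observations. If an estimate is at least $3d/4$, return that copy and stop.

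*Step 3 (Estimate).* For each $(e,\omega)$, use (5) to compute an affine function $\hat\varphi_{e,\omega}$ that is within $\delta$ of $\varphi_{e,\omega}$ on $\mathcal E$ (Lemma A.3).

- If some $\hat\varphi_{e,\omega}(W_e)>3\delta-\mu_{e,\omega}$, go to Step 4 with the field $W_e$ and $\psi=\hat\varphi_{e,\omega}$.
- Otherwise halve $\delta$. Go to Step 2 if $\delta\ge\delta_0$, and to Step 5 if not.

*Step 4 (Cut).* Let $W_j$ be the selected field. If $\psi$ is constant, go to Step 5. Otherwise replace $\mathcal E$ by the ellipsoid of least volume containing $\{W\in\mathcal E:\psi(W)\le\psi(W_j)\}$. Go to Step 5 if more than $20K^2\log(R/\rho)$ cuts have been made, and to Step 1 if not.

*Step 5 (Termination).* Report that $x$ is stationary.

### 3.3 The Complete Algorithms

A *phase* with tolerance $\varepsilon$ calls F-SF repeatedly, each time from the last point returned, until stationarity is reported. The *local algorithm* is a single phase started at $\theta(0)$. The *global algorithm* runs successive phases with tolerances $1,1/2,1/4,\dots$. The number of calls in a phase is capped as specified in Section A.3.

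## 4. EXAMPLES

In the first three examples, (A1) and (A2) are assumed, and we verify (A3).

### 4.1 Hidden Convexity

Let $J=g\circ\Phi$, where $\Phi$ is a $C^{s+1}$ diffeomorphism defined near $C$, the set $\Phi(C)$ is convex, and $g$ is convex. Both $g$ and $\Phi$ are unknown. For a minimizer $\theta^*$, the curve
$$\sigma\mapsto\Phi^{-1}\big((1-\sigma)\Phi(\theta)+\sigma\Phi(\theta^*)\big),\qquad0\le\sigma\le1,$$
stays in $C$. The cost along it is at most $J(\theta)-\sigma(J(\theta)-J^*)$. Its initial velocity
$$V(\theta)=D\Phi(\theta)^{-1}\big(\Phi(\theta^*)-\Phi(\theta)\big)$$
is therefore inward and satisfies (1). This is the Newton field for the equation $\Phi(\theta)=\Phi(\theta^*)$.

The derivatives of $V$ are bounded by a polynomial in the diameter of $C$ and in the bounds on $D\Phi^{-1},D\Phi,\dots,D^{s+1}\Phi$. If $\Phi\in C^\infty$, then for every $\alpha>0$ we obtain sample complexity $O(\varepsilon^{-2-\alpha})$ and regret $O(n^{1/2+\alpha})$.

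### 4.2 Geodesic Convexity

Let $C$ be a geodesic ball in a smooth Hadamard manifold, written in normal coordinates about its center. If $J$ is geodesically convex, then $V(\theta)=\exp_\theta^{-1}(\theta^*)$ is smooth, is inward, and satisfies (1). The same rates follow. The algorithm needs the bound $B$, but not the metric.

### 4.3 Calibration with a Nonconvex Loss

Let $J=g\circ F$, where $g\ge0$ and $g(\sigma y)\le\sigma g(y)$ for $\sigma\in[0,1]$. Suppose the initial sublevel set lies in the interior of $C$, and that near this set $F$ is $C^{s+1}$ with surjective derivative. Along the Gauss–Newton field
$$V=-DF^{T}(DF\,DF^{T})^{-1}F$$
we have $\dot F=-F$. Hence (1) holds, and (A3) holds for large enough $B$.

### 4.4 Comparison with Goldstein Stationarity

Suppose the ball of radius $1/B$ about $x$ lies in $C$, and that $x$ is $\varepsilon$-stationary of order $s$. Testing (2) with constant fields shows that the closed convex hull of the gradients on this ball contains a vector of norm at most $\varepsilon/B$. This is the stationarity notion of Goldstein [1977], which isotropic smoothing methods attain [Kornowski and Shamir 2024].

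The converse fails in curved valleys. Consider $|y-t^2|+\kappa t$ near the origin, with small $\kappa>0$. The gradients $(0,1)$ and $(0,-1)$ occur at $t=\kappa/2$ and $t=-\kappa/2$, so the origin is Goldstein stationary. Yet the field $(-1,-2t)$ decreases the function at rate $\kappa$ everywhere.

## 5. CONCLUSIONS

Under (A1)–(A3), smoothness of a descent field can replace both smoothness and convexity of the objective. Among algorithms with polynomial dependence on $N$, the best exponent of $1/\varepsilon$ lies between $2+1/(s+1)$ and $2+3/s$. We have not determined it exactly for finite $s$.

The degree of our polynomial in $N$ grows with $s$, and for convex costs the specialized bounds cited in Section 1 are better. The procedure uses exact flows and an exact feasibility test in Step 1. We make no claim about its running time and report no numerical experiments.

## APPENDIX: CONVERGENCE ANALYSIS

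We analyze the estimator first, then one call of F-SF, and then the complete algorithms. The lower bound comes last.

### A.1 Analysis of the Estimator

Regard elements of $\mathfrak g$ as noncommutative polynomials, and give them the $\ell_1$ norm of their coefficients. Each $\operatorname{ad}A_j$ has norm at most 2 and raises the degree by one. Hence a product of operators $e^{\sigma_i\operatorname{ad}A_{j_i}}$ with $\sum_i|\sigma_i|\le T$ has norm at most $(1+2T)^s$, and so does its inverse.

**LEMMA A.1.** *For every $m\ge2$, there are a word $(j_1,\dots,j_q)$, times $t^\circ\in[1,\infty)^q$ with $T=\sum_it_i^\circ\le m^c$, and $\beta\in[m^{-c},1/2]$ with the following property. On the cube $\|t-t^\circ\|_\infty\le\beta$, the map $Z(t)$ has a smooth right inverse whose norm and first partial derivatives are at most $m^c$.*

PROOF. First consider the algebra on exactly $s$ generators. Choose a word and positive times that maximize the dimension of the range $\mathcal S$ of $Z$.

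Appending a letter $j$ with time $\sigma>0$ changes the range to $e^{-\sigma\operatorname{ad}A_j}(\mathcal S+\mathbb RA_j)$. By maximality, $A_j\in\mathcal S$, and the extended word is again maximal. Repeating this argument gives
$$e^{\sigma_1\operatorname{ad}A_{i_1}}\cdots e^{\sigma_d\operatorname{ad}A_{i_d}}A_j\in\mathcal S$$
for all letters and all positive $\sigma_1,\dots,\sigma_d$.

The left side is a polynomial in the $\sigma_i$, so all its coefficients lie in $\mathcal S$. The coefficient of $\sigma_1\cdots\sigma_d$ is $[A_{i_1},[\dots,[A_{i_d},A_j]]]$. These brackets span the algebra, so $Z$ is onto.

Multiplying all times by a common factor multiplies each homogeneous component of the columns by a nonzero scalar. We may therefore assume that all times are at least 1. This word and its times depend only on $s$.

Now take $m$ generators. Relabel the word just found by each of the $m^s$ maps $\{1,\dots,s\}\to\{1,\dots,m\}$, and concatenate the resulting blocks. This defines the word and $t^\circ$, with $q\le T\le cm^s$.

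For a monomial $w=A_{i_1}\cdots A_{i_d}$ of degree $|w|=d\le s$, let $[w]$ be its right-nested bracket. Use a block whose relabeling sends $1,\dots,d$ to $i_1,\dots,i_d$. There is a vector $\alpha_w$, supported on that block and of norm at most $c$, such that
$$Z(t^\circ)\alpha_w=U_w[w].$$
Here $U_w$ is the product of the exponentials belonging to later blocks.

The Dynkin–Specht–Wever identity states that every Lie polynomial $P=\sum_wp_ww$ equals $\sum_wp_w[w]/|w|$ [Reutenauer 1993, Chapter 1]. Define $S_0P=\sum_wp_w\alpha_w/|w|$. Then
$$Z(t^\circ)S_0=I+\mathcal N,$$
where $\mathcal N$ strictly raises the degree and $\|\mathcal N\|\le m^c$. Since $\mathcal N^s=0$, the map $S_1=S_0\sum_{i<s}(-\mathcal N)^i$ is a right inverse of $Z(t^\circ)$, of norm at most $m^c$.

The first derivatives of $Z$ are at most $m^c$ on the unit cube about $t^\circ$. So for some $\beta\in[m^{-c},1/2]$, we have $\|Z(t)S_1-I\|\le1/2$ on the cube of radius $\beta$. The map $Z^\dagger(t)=S_1(Z(t)S_1)^{-1}$ has the stated properties. □

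In particular, $K$, $R$, $T$, $n_0$ and $1/\beta$ are at most $M^c$. The same holds for the vectors $a^j$ and their first derivatives in $t$. These exponents do not depend on $c_1$ or $c_2$.

**LEMMA A.2.** *Suppose the test fields pass Step 1 and $c_1$ is large enough. Then every random path has total duration at most 1 and stays in $C$, within distance $r$ of $x$. For each leg $e=(k,l)$ and each $j$,*
$$\left|\frac1{\lambda_{k-1}}\sum_{i=1}^qa_i^j\frac{\partial\theta_e}{\partial t_i^{(k-1)}}-W_j(\theta_e)\right|\le M^c\lambda^s, \tag{6}$$
*where $c$ does not depend on $c_1$.*

PROOF. The total duration is at most $3T\lambda$. On the unit ball about $x$, the test fields and their derivatives up to order $s$ are bounded by $M^c$. For large $c_1$, the path thus stays within distance $r$ of $x$. Moreover, its duration is at most 1, and so is its duration multiplied by $\max_j\sup\|DW_j\|$.

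Let $\Gamma$ denote projection onto $C$. If $\theta$ is within $r$ of $x$, so is $\Gamma\theta$. Step 1 then gives
$$(\theta-\Gamma\theta)\cdot W_j(\theta)\le(\theta-\Gamma\theta)\cdot W_j(\Gamma\theta)+M^c|\theta-\Gamma\theta|^2\le M^c|\theta-\Gamma\theta|^2.$$
By Gronwall's inequality, the path stays in $C$.

Write $\theta(\sigma)$, $0\le\sigma\le\bar\sigma$, for the path up to $\theta_e$. Let $W^\sigma$ be the field in use at time $\sigma$, and let $\Psi(\sigma)$ be the derivative of $\theta_e$ with respect to $\theta(\sigma)$. Then $\Psi'=-\Psi\,DW^\sigma$ and $\|\Psi\|\le3$. With the bracket $[W,P]=DP\,W-DW\,P$, every smooth field $P$ satisfies
$$\Psi(\sigma)P(\theta(\sigma))=P(\theta_e)-\int_\sigma^{\bar\sigma}\Psi(\sigma_1)\,[W^{\sigma_1},P](\theta(\sigma_1))\,d\sigma_1.$$
Applying this identity $s$ times, starting from a test field $P$, gives
$$\Psi(\sigma)P(\theta(\sigma))=\sum_{d=0}^{s-1}(-1)^d\!\!\int_{\sigma<\sigma_1<\dots<\sigma_d<\bar\sigma}\!\![W^{\sigma_d},[\dots,[W^{\sigma_1},P]]](\theta_e)\,d\sigma_1\cdots d\sigma_d+O(M^c\lambda^s). \tag{7}$$

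Take $P=W_{j_i}$, and let $\sigma$ be the end of the $i$th segment of generation $k-1$. The left side of (7) is then $\lambda_{k-1}^{-1}\,\partial\theta_e/\partial t_i^{(k-1)}$.

Define a linear map $\mathrm{ev}$ on $\mathfrak g$ as follows. In a homogeneous Lie polynomial of degree $d\le s$, substitute $W_j$ for $A_j$, evaluate at $\theta_e$, and multiply by $\lambda_{k-1}^{d-1}$. Since $W^\sigma$ is piecewise constant in $\sigma$ and $\lambda_k=2\lambda_{k-1}$, the sum in (7) equals $\mathrm{ev}(UZ_i(t))$.

Finally, $\sum_ia_i^jUZ_i(t)=A_j$ and $\mathrm{ev}(A_j)=W_j(\theta_e)$. Multiplying (7) by $a_i^j$ and summing over $i$ proves (6). □

*Reduction to a smooth cost.* Let $\zeta$ have a smooth density supported within distance $1/(2B)$ of $o$, and put
$$J_\kappa(\theta)=E\,J((1-\kappa)\theta+\kappa\zeta).$$
This function is smooth near $C$. On $C$, it satisfies $|\nabla J_\kappa|\le G$ and $|J_\kappa-J|\le2BG\kappa$.

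Suppose $V$ is an $\varepsilon$-descent field at $x$. Average (2) over $\zeta$ and use the Lipschitz continuity of $V$ and $J$. For small $\kappa$, this gives
$$V\cdot\nabla J_\kappa\le-\tfrac78\varepsilon+(J_\kappa(x)-J_\kappa)_+\quad\text{on }C\cap\{|\theta-x|\le r\}. \tag{8}$$

The procedure does not depend on $\kappa$, which we take as small as needed. Its observations have bias at most $2b$ for $J_\kappa$. Until the last paragraph of the proof of Proposition A.5, we write $J$ for $J_\kappa$ in (4) and in the analysis.

**LEMMA A.3.** *Suppose the test fields pass Step 1. Let $\delta\in[\delta_0,1]$ and $p'\in(0,1/2]$. From $M^c\delta^{-2}\log(2/p')$ observations at independent copies of $\theta_e$, one can compute an affine function that, with probability at least $1-p'$, is within $\delta$ of $\varphi_{e,\omega}$ on $\mathcal E$.*

PROOF. The density of $\eta_i^{(k-1)}$ vanishes at $\pm1$. Its logarithmic derivative is $-\pi\tan(\pi\eta/2)$, whose second moment is $\pi^2$. So the multiplier of $Y$ in (5) has second moment at most $M^c$.

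Replace $Y$ by $J(\theta_e)$ in (5). This changes the conditional mean by at most $M^cb$. Now integrate by parts in $t=t^{(k-1)}$, holding the other variables fixed. The mean becomes
$$E\big[2\,\omega(u)\,t'_l\;a^j(t)\cdot\nabla_tJ(\theta_e)\big].$$
Since $2\lambda_{k-1}t'_l=\Delta_e$, inequality (6) gives
$$\big|E[H_j\mid\text{past}]-\varphi_{e,\omega}(W_j)\big|\le M^c(G\lambda^{s+1}+b).$$
We have $G\lambda^s\le M^{-c_1}\varepsilon$ and $\delta_0\ge\varepsilon\lambda/(100n_0)$. Choosing $c_1$ and then $c_2$ large makes the right side at most $\delta_0/(6K^{3/2})$.

Consider an average of $M^c\delta^{-2}$ successive copies of $H_j$. By Chebyshev's inequality for martingale differences, it is within $\delta/(3K^{3/2})$ of $\varphi_{e,\omega}(W_j)$ with conditional probability at least $3/4$. By Azuma's inequality, medians of $O(\log(m/p'))$ such averages have this accuracy for all $j$ with probability at least $1-p'$. The representation of members of $\mathcal E$ in Section 3.1 extends these estimates to the required affine function. □

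### A.2 Analysis of One Call of F-SF

Let $\mathcal T$ be the set of polynomial fields $W$ with $\|W\|\le R$ that are inward at the boundary points within distance $r$ of $x$ and satisfy
$$W\cdot\nabla J\le-\varepsilon/2+(J(x)-J)_+\quad\text{on }C\cap\{|\theta-x|\le r\}. \tag{9}$$

**LEMMA A.4.** *If $x$ is not $\varepsilon$-stationary of order $s$, then $\mathcal T$ contains a ball of radius $\rho$.*

PROOF. Let $V$ be an $\varepsilon$-descent field, and let $V^\circ$ be its Taylor polynomial of degree $s-1$ at $x$. Then $\|V^\circ\|\le B\sqrt K$. On the set in (9),
$$|V-V^\circ|\le Br^s\le\frac{\varepsilon}{16GB^2}.$$
Consider the fields
$$W=V^\circ+\frac\varepsilon{4GB}(o-x)+W',\qquad\|W'\|\le\rho.$$
Each has $\|W\|\le R$. On the set in (9), each differs from $V+\varepsilon(o-x)/(4GB)$ by at most $\varepsilon/(8GB^2)$.

At a boundary point within distance $r$ of $x$, we have $\nu\cdot(o-x)\le-1/B+r\le-1/(2B)$. Hence $W$ is inward there. Also $|W-V|\le3\varepsilon/(8G)$, so (8) implies (9). □

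We use the shallow-cut lemma [Grötschel et al. 1988, Section 3.3] in the following form. For $K\ge2$ and a unit vector $g$, the set $\{|z|\le1:g\cdot z\le1/(2K)\}$ lies in an ellipsoid whose volume is at most $e^{-1/(20K)}$ times that of the unit ball. Test fields have $|z|=1/(2K)$, so every cut in Step 4 multiplies the volume by at most this factor.

**PROPOSITION A.5.** *Under (A1) and (A2), a call of F-SF makes at most*
$$Q=M^c\log^2(2/p)\,\delta_0^{-2}$$
*observations, all in $C$. It has the following properties.*

*(i) With probability at least $1-p$, it either returns $x'$ with $J(x')\le J(x)-\delta_0/4$, or correctly reports that $x$ is $\varepsilon$-stationary of order $s$.*

*(ii) The sum of $J(\theta)-J(x)$ over its observations has expectation at most $(\varepsilon+p)Q$.*

PROOF. *The search.* Let $F=J(x)-J(\theta_e)$. Summing over $d=\delta,2\delta,\dots,1$, we have
$$F_+\le\delta+\sum_dd\,\mathbf 1\{F\ge d\}.$$
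If $EF_+>2\delta$, some $d$ therefore satisfies
$$P(F\ge d)\ge\frac{\delta}{d\log_2(2/\delta)}.$$
Step 2 then draws a point with $F\ge d$ with high probability, and an accurate estimate causes it to return. Conversely, if the estimates are accurate, any returned point has $F\ge d/2\ge\delta_0/2$.

Say that an *error* occurs if an estimate misses its stated accuracy, or if Step 2 finishes without returning although $EF_+>2\delta$ for some leg. There are at most $M^c$ ellipsoids, legs and values of $\delta$. By Azuma's inequality, Lemma A.3 and a union bound, the probability of any error is at most $p$ when each execution of Steps 2 and 3 uses $M^c\log^2(2/p)\delta^{-2}$ observations. For Step 2, this count follows from $\sum_d(d/\delta)d^{-2}\le2\delta^{-2}$. The bound $Q$ follows, and Lemma A.2 gives feasibility.

*Cuts preserve $\mathcal T$.* Suppose no error occurs. Initially $\mathcal T\subset\mathcal E$. The functions selected in Step 1 satisfy $\psi(W)<\psi(W_j)$ on $\mathcal T$.

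When Step 3 is reached, $E(J(x)-J(\theta_e))_+\le2\delta$ for every leg. Since $0\le\omega\Delta_e\le1$, inequality (9) gives $\varphi_{e,\omega}(W)\le2\delta-\mu_{e,\omega}$ on $\mathcal T$. Hence $\hat\varphi_{e,\omega}(W)\le3\delta-\mu_{e,\omega}$ there. A function selected in Step 3 thus also satisfies $\psi(W)<\psi(W_j)$ on $\mathcal T$.

It follows that $\mathcal T\subset\mathcal E$ at all times. If a selected $\psi$ is constant, then $\mathcal T$ is empty. After more than $20K^2\log(R/\rho)$ cuts, $\mathcal E$ has smaller volume than a ball of radius $\rho$. In both cases $x$ is stationary, by Lemma A.4.

*The accuracy $\delta_0$ suffices.* Suppose Step 3 finds no cut at accuracy $\delta$. Then
$$\varphi_{e,\omega}(W_e)\le4\delta-\mu_{e,\omega}\quad\text{for all }e,\omega.$$
By the chain rule, $\varphi_{e,1}(W_e)$ is the mean change in $J$ over leg $e$. Likewise, $\varphi_{e,1-u}(W_e)$ is the mean change from the start of that leg to $\theta_e$. By the choice of $k^*$, generation 0 changes $J$ by at most $\varepsilon\lambda/8$. Summing along the path gives
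$$EJ(\theta_e)-J(x)\le\frac{\varepsilon\lambda}8+4n_0\delta-\sum_{e'\text{ before }e}\mu_{e',1}. \tag{10}$$

For the last leg, the sum includes all of generation $k^*-1$, so it is at least $\varepsilon\lambda/4$. The left side is at least $-2\delta$, because Step 2 did not return. Thus $\varepsilon\lambda/8\le6n_0\delta$, which is false for $\delta=\delta_0$. In the absence of errors, Step 3 therefore never leads directly to Step 5. This proves (i) for the smoothed cost, with decrease $\delta_0/2$.

*The cost of the observations.* Observations at $x$ contribute nothing to (ii). All others come in batches: a copy of some $\theta_e$ is drawn and then observed a number of times that was fixed before the draw.

Suppose no error has occurred before such a draw. If the current accuracy is $\delta<1$, then (10) holds with $2\delta$ in place of $\delta$. Since $\varepsilon\lambda\le100n_0\delta_0$, this gives $EJ(\theta_e)-J(x)\le M^c\delta$. The same bound is trivial for $\delta=1$.

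These batches therefore contribute at most $M^c\log^2(2/p)/\delta_0$ in expectation. This is at most $\varepsilon Q/2$ for a suitable exponent in $Q$. Batches drawn after an error contribute at most $pQ$.

Finally, we return from $J_\kappa$ to the original cost. For small $\kappa$, the decrease in (i) is still at least $\delta_0/4$, and the sum in (ii) changes by at most $\varepsilon Q/2$. □

### A.3 Convergence Rates of the Complete Algorithms

Recall that $\delta_0\ge M^{-c}\varepsilon(\varepsilon/G)^{1/s}$. Each observation uses $L\le\tau M^c$ transitions. The observation counts below thus give transition counts of the same form, with an additional factor $\tau$.

**THEOREM A.6.** *Under (A1) and (A2), let $\varepsilon\in(0,1]$ and $p\in(0,1/2]$. With probability at least $1-p$, the local algorithm returns an $\varepsilon$-stationary point of order $s$ whose cost is at most $J(\theta(0))$. It uses at most*
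$$M^c\log^2(2/p)\,G^{3/s}\varepsilon^{-3-3/s}$$
*observations.*

PROOF. Since $0\le J\le1$, there can be at most $4/\delta_0$ decreases of size $\delta_0/4$. Cap the number of calls at $1+\lceil4/\delta_0\rceil$, divide $p$ equally among them, and apply Proposition A.5. □

**THEOREM A.7.** *Suppose (A1)–(A3) hold.*

*(i) For $\varepsilon\in(0,1]$ and $p\in(0,1/2]$, the global algorithm returns $\hat\theta$ with $J(\hat\theta)-J^*\le\varepsilon$, with probability at least $1-p$, using at most*
$$\big(NB\log(4G/\varepsilon)\big)^c\,\log^2(2/p)\;G^{3/s}\,\varepsilon^{-2-3/s}$$
*observations.*

*(ii) Given a horizon $n\ge2$, the algorithm can be tuned so that the parameters $\theta_1,\dots,\theta_n$ of its observations satisfy*
$$E\sum_{i=1}^n\big(J(\theta_i)-J^*\big)\le\big(NB\log(4Gn)\big)^c\,G^{3/(2s+3)}\;n^{\frac12+\frac3{4s+6}}.$$

PROOF. Consider the event on which every call satisfies Proposition A.5(i). The cost of the current point never increases. By (3), the phase with tolerance $\varepsilon'$ starts with a gap of at most $2\varepsilon'$ and ends with a gap below $\varepsilon'$.

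The phase therefore needs at most $1+\lceil8\varepsilon'/\delta_0(\varepsilon')\rceil$ calls, and we impose this cap. It is at most $M^c(G/\varepsilon')^{1/s}$. Stop after the first phase whose tolerance is at most $\varepsilon$, and divide $p$ equally among all calls. Multiplying the cap by $Q$ and summing over the phases proves (i).

For (ii), give each call failure probability $n^{-2}$. For $\varepsilon'\ge1/n$, the cap multiplied by $Q$ is at most
$$H(\varepsilon')=\Lambda\,G^{3/s}(\varepsilon')^{-2-3/s},\qquad\Lambda=\big(NB\log(4Gn)\big)^c.$$
If $2H(1)>n$, the claimed bound exceeds $n$ after enlarging $c$, and there is nothing to prove. Otherwise let $\varepsilon$ be the smallest power of two with $2H(\varepsilon)\le n$. Run the phases down to $\varepsilon$, which takes at most $n$ observations, and use the last point for the remaining ones.

There are at most $n$ calls, so failures contribute $O(1)$ to the expected regret. Apart from this, Proposition A.5(ii) and the gap bound show that phase $\varepsilon'$ contributes at most $3\varepsilon'H(\varepsilon')$. These terms sum to at most $3n\varepsilon$. The last point contributes at most $n\varepsilon$. The claim follows from
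$$\varepsilon\le2\big(2\Lambda G^{3/s}/n\big)^{s/(2s+3)}.\qquad\square$$

### A.4 A Lower Bound

**THEOREM A.8.** *For each $s\ge1$, there are positive constants $B,G,c_0,\varepsilon_0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $N\ge c_0\log(1/\varepsilon)$. There are a set $C$, an initial point, and a family of systems satisfying (A1)–(A3) with these $B,G$ and $\tau=1$. If an algorithm uses at most $n$ transitions and returns an $\varepsilon$-optimal point with probability at least $1/2$ on each of these systems, then*
$$n\ge c_0^{-1}N\varepsilon^{-2-1/(s+1)}.$$

PROOF. *The systems.* Under parameter $\theta$, the next state is a fresh Bernoulli variable with mean $J(\theta)$, and $h$ is the identity. Thus (A1) holds, and each transition is one query of $J$.

Put $a=4\varepsilon$ and $\ell=a^{1/(s+1)}$. Fix smooth functions $\phi,\chi$ with values in $[0,1]$ such that:

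- $\phi=1$ on $[-1/2,1/2]$ and $\phi=0$ outside $(-1,1)$;
- $\chi=0$ on $[0,1/4]$ and $\chi=1$ on $[1/2,1]$.

Let $\zeta,\xi_1,\xi_2,\dots$ be independent and uniform in the unit ball of $\mathbb R^{N-1}$. Define the curve
$$\gamma(t)=\chi(t)\zeta+2a\sum_{i\ge1}\phi(t/\ell-i)\,\xi_i,\qquad0\le t\le1.$$
Then $\gamma(0)=0$, and the derivatives of $\gamma$ up to order $s+1$ are bounded by a constant depending only on $s$.

Let $w(t)$ equal $a$ for $t\le1/2$, equal $1/2$ for $t\ge3/4$, and be linear in between. Take $C=[0,1]\times\{|y|\le R_0\}$, where $R_0\ge1$ is a constant bounding $9|\gamma'|+|\gamma|$ for all these curves. Writing $z=y-\gamma(t)$, set
$$J(t,y)=\tfrac14+a\big(1-t+2\min\{1,|z|/w(t)\}\big),\qquad\theta(0)=(0,0).$$
For small $\varepsilon$, we have $J^*=1/4$ and $J\le3/4$. Since $w\ge a$, the Lipschitz constant of $J$ is bounded independently of $\varepsilon$ and $N$.

*Verification of (A3).* The field
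$$V(t,y)=\big(9(1-t),\;9(1-t)\gamma'(t)-z\big)$$
is inward on $\partial C$ and has $s$ bounded derivatives. Along its flow, $\dot z=-z$ and $w$ does not decrease. Hence (1) holds wherever $|z|<w$. It also holds where $|z|>w$ and $t\le3/4$, because $9(1-t)\ge(1-t)+2$ there.

Up to a null set, the remaining points have $|z|\ge1/2$. The initial sublevel set has $|z|\le1/4$. These two sets are a constant distance apart, so (A3) holds for a large constant $B$.

*The curve must be followed.* Call a query a *hit* if $|z|<w(t)$, and count the output as query $n+1$. Away from hits, $J$ equals the known function $J_0=\frac14+a(3-t)$. An $\varepsilon$-optimal output is a hit with $t\ge3/4$.

Let cell $i$ consist of the points with $(i-\frac12)\ell\le t<(i+\frac12)\ell$. Put
$$I=\lfloor1/(4\ell)\rfloor-1,\qquad\pi_0=2^{-(N-1)}.$$
For $i\le I$, the cost on cell $i$ depends only on $\xi_{i-1},\xi_i,\xi_{i+1}$, where terms with nonpositive index are omitted. Comparing volumes of balls gives two bounds.

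- A fixed point in cell $i\ge1$ with $t\le1/2$ is a hit with probability at most $\pi_0$, given all variables except $\xi_i$.
- A fixed point with $t>1/2$ is a hit with probability at most $\pi_0$, given all variables except $\zeta$.

Fix $1\le i\le I$, and replace $J$ by $J_0$ on all cells numbered $i$ or higher. The modified cost depends only on $\xi_1,\dots,\xi_i$. The runs under the two costs can be coupled so that their queries agree up to and including the first hit in one of those cells.

In the modified run, each query is a hit in a cell beyond $i$ with probability at most $\pi_0$. So the original run has a hit beyond cell $i$ but none in cell $i$ with probability at most $(n+1)\pi_0$. Let $\mathcal A$ be the event that each of the cells $1,\dots,I$ is hit. Then
$$P(\mathcal A)\ge\tfrac12-I(n+1)\pi_0. \tag{11}$$

*Following the curve requires information.* Let $P_0$ be the joint law of the curve and the run when all observations are generated from $J_0$. Under $P_0$, the queries are independent of the curve. Given the queries and the odd-numbered $\xi_i$, hits in distinct even-numbered cells up to $I$ are independent. Therefore
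$$P_0(\mathcal A)\le\big((n+1)\pi_0\big)^{\lfloor I/2\rfloor}. \tag{12}$$

Since $|J-J_0|\le2a$ and $J_0\in[1/4,3/4]$, the chain rule for relative entropy gives $\mathrm{KL}(P\|P_0)\le22na^2$. By data processing,
$$P(\mathcal A)\log\frac1{P_0(\mathcal A)}\le22na^2+\log2. \tag{13}$$

If $n+1>N/(a^2\ell)$, the theorem already holds. Otherwise, for large $c_0$,
$$I(n+1)\pi_0\le2^{-N/2}\le1/4.$$
Inequalities (11)–(13) then give
$$22na^2+\log2\ge\frac{N\lfloor I/2\rfloor\log2}{8}.$$
For small $\varepsilon_0$, it follows that $n$ is at least a constant multiple of $N/(a^2\ell)$, as claimed. □

Theorem A.8 also applies to the algorithm that outputs one of its queries chosen uniformly at random. In dimension $N=\lceil c\log n\rceil$, every algorithm therefore has worst-case regret at least a constant multiple of $n^{1/2+1/(4s+6)}$.
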